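# Transformers as Accelerated Solvers of Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Wen recently showed that ReLU Transformers can approximate sparse principal components by emulating the Truncated Power Method (TPower). Their theorem needs a warm start and a separation condition on every iterate, and its bound on the number of heads is exponential in the dimension $d$. We give a construction of polynomial size that needs no separation condition. Let $\kappa$ be the ratio of the top eigenvalue to the eigengap $\Delta$. From a block initialization with constant overlap, it recovers $k$ components in $O(\sqrt\kappa\log\min\{d,1/\varepsilon\}+\log\log(d/\varepsilon))$ layers, compared with order $k\kappa\log^2d\,\log(1/\varepsilon)$ before. Separate initial vectors cost a factor $k$. The error is $O(\rho/\Delta)+\varepsilon$, where $\rho$ is a restricted norm of the noise. This saves a factor $\kappa$ and is optimal up to a constant. Under a stronger noise condition, no initialization is needed. The main tool is a Chebyshev recurrence in which the increments are thresholded, so that sparsity is controlled by an energy inequality.

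## 1 Introduction

Transformers can carry out statistical algorithms in their forward pass, including regression [3] and spectral methods [9]. Sparse Principal Component Analysis (SPCA) is a demanding test of this ability. The problem is nonconvex, the noise is small only in sparse directions, and the usual solvers make discontinuous choices of support.

Liu, Chen and Wen [15, Theorem 4.1] obtained an approximation theorem for SPCA by emulating TPower [20]. Each part of that emulation has a cost. Truncation requires a sorting network and a gap between coordinates. Normalization uses up to order $(d/r)^d\varepsilon^{-2}$ heads at working sparsity $r$. The TPower analysis contributes the warm start and a factor $\kappa$ in both depth and error.

**Our Contributions.** We keep the architecture and the recovery target of [15], and change the algorithm.

- **Smaller and Shallower Networks:** With constant initial overlap, $O(k\kappa\log(1/\varepsilon))$ heads suffice, or two heads on a padded input. Depth grows as $\sqrt\kappa$ and doubly logarithmically in $1/\varepsilon$.
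- **Optimal Noise Dependence:** The error is $O(\rho/\Delta)+\varepsilon$, and the sparsity level defining $\rho$ does not grow with $\kappa$. The weights do not depend on the noise level.
- **Fewer Assumptions:** We remove top-$r$ separation, and only the leading $k$ eigenvectors must be sparse. For smaller noise we also remove the warm start, a limitation noted in [15].

### 1.1 Related Works

**SPCA Algorithms.** Thresholded power and subspace iterations were analyzed in [16, 20], and convex relaxation in [18]. Kumar et al. [12] obtain global convergence by restarting TPower at every coordinate vector with fresh samples, and they exhibit an obstruction to deflation. We also try every coordinate vector when no start is given, and we avoid deflation.

**Acceleration.** Chebyshev momentum with a joint normalization of two consecutive iterates appears in [2, 7]. The noisy analysis in [2] controls unrestricted norms of the perturbations, which can be large here. Accelerated methods are also known for the Lasso [14] and for a Riemannian formulation of SPCA [11]. Thresholding a velocity is the dry-friction mechanism of [1, 4]. We use its dissipation to control the noise in an eigenvector iteration. We know of no earlier $\sqrt\kappa$ recovery guarantee for SPCA under a restricted noise bound alone.

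**Transformers as Algorithm Approximators.** Dense PCA is treated in [9], and Wu et al. [19] show that trained looped models with layer normalization learn the power method. Programming matrix operations into attention follows [3, 8, 15]. Tire et al. [17] implement soft thresholding for sparse quadratic programs. We also use the classical Newton–Schulz iteration [10] and a continuous version of Lepskii's method [13].

## 2 Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $e_l$ for coordinate vectors, $[k]=\{1,\dots,k\}$, and $\operatorname{clip}(x)=\min\{\max\{x,0\},1\}$. All implied constants are absolute.

### 2.2 Transformer Architecture

As in [3, 15], a layer acts on $H\in\mathbb R^{D\times N}$ by attention followed by an MLP:
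$$H\mapsto H+\frac1N\sum_{h=1}^M(V_hH)\,\sigma\big((Q_hH)^\top K_hH\big),\qquad H\mapsto H+W_2\sigma(W_1H).$$
Here $\sigma$ is the entrywise ReLU, $D$ is the width, and $M$ is the number of heads. Fixed left and right multiplications read out the answer. Arithmetic is exact.

### 2.3 SPCA and the Gated Chebyshev Iteration

Given $X\in\mathbb R^{d\times N}$, write $A=XX^\top=A^*+E$. The matrix $A^*\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$ and orthonormal eigenvectors $v_i^*$. Put
$$V_i^*=[v_1^*,\dots,v_i^*],\qquad \Pi_i=V_i^*V_i^{*\top},\qquad \rho(E,m)=\max_{\|v\|=1,\ \|v\|_0\le m}|v^\top Ev|.$$

In Algorithm 1, $\operatorname{Gate}_\tau$ is a continuous rowwise shrinkage that deletes rows of norm at most $\tau$, and $\chi$ is a fixed polynomial. Appendix A.1 specifies them and the parameters.

**Algorithm 1: Gated Chebyshev iteration**

*Input:* $A$, a shift $\theta\in[0,\Lambda]$, and a starting matrix $W\in\mathbb R^{d\times d}$.

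1. Set $B=I+(A-\theta I)/(2\Lambda)$, $U_0=\operatorname{Gate}_{\tau_0}(\alpha W)$ and $Y_0=0$.
2. For $t=0,\dots,T-1$, compute
$$\begin{aligned}
R_t&=2(BU_t-Y_t),& U_t'&=Y_t+\operatorname{Gate}_{\tau_t}(R_t),\\
\Gamma_t&=\omega U_t'^\top U_t'+\omega^{-1}(U_t'-U_t)^\top(U_t'-U_t),\quad&\Xi_t&=\chi(\Gamma_t)/\sqrt{1+\omega},\\
U_{t+1}&=U_t'\Xi_t,&Y_{t+1}&=U_t\Xi_t.
\end{aligned}$$
3. Return $Z=(U_T-Y_T)/\omega$.

## 3 Transformer for SPCA

Following [15], the input stacks $X$, an identity block, initial vectors, and zero placeholders. Our identity block has size $d+1$, and we pad with zero tokens so that $N\ge d+1$. We allow two kinds of start with overlap $u\in(0,1]$.

1. *Block Start.* A matrix $W=[w_1,\dots,w_k]$ with $\|W\|\le1$ and $\sigma_k(V_k^{*\top}W)\ge u$. In this case put $p=k$.
2. *List Start.* Unit vectors $w_1,\dots,w_p$, with $p\ge k$, such that $\max_l|w_l^\top v_i^*|\ge u$ for every $i\in[k]$.

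Neither start has to be sparse. The initialization in [15] is a list start with $p=k$. The outputs are symmetric matrices $\hat\Pi_1,\dots,\hat\Pi_k$ and vectors $\hat v_1,\dots,\hat v_k$.

## 4 Theoretical Results

We assume that $\lambda_1\le\Lambda$, that the first $k$ eigengaps are at least $\Delta$, and that $v_1^*,\dots,v_k^*$ together use at most $s$ coordinates. Put $\kappa=\Lambda/\Delta$. The noise level is $\rho=\rho(E,2m)\le\Delta/2$, for any integer $m\ge ks$. Appendix A.1 lists these assumptions.

### 4.1 Approximation Error

**Theorem 4.1 (Accelerated Transformer Approximation of SPCA).** *There are absolute constants $c,C>0$ with the following property. For $\varepsilon\in(0,1/2]$, let*
$$L_0=\sqrt\kappa\,\log\frac{2\min\{d,1/\varepsilon\}}{u}+\log\log\frac{8d}{\varepsilon},\qquad K=\Big\lceil Cp\kappa\log\frac2{u\varepsilon}\Big\rceil.$$
*There is a Transformer with $2K$ heads, width $O(Kd)$, MLP width $O(Kd\log\frac{d\kappa}{u\varepsilon})$, and*
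$$O(L_0)\text{ layers for a block start},\qquad O(kL_0)\text{ layers for a list start},$$
*whose weights depend only on $d,N,k,s,p,\Lambda,\Delta,u,\varepsilon$ and the kind of start. Under Assumptions 1–4, its outputs satisfy the following for all $i\in[k]$.*

*(a) $\|\hat\Pi_i-\Pi_i\|\le C\rho/(u^2\Delta)+\varepsilon$.*

*(b) $\|\hat\Pi_i-\Pi_i\|\le C\rho/\Delta+\varepsilon$, provided that*
$$\rho\le c\Delta\min\Big\{u,\ u^2\sqrt{m/(ks)}\Big\}.\tag{1}$$

*(c) If $w_i^\top v_i^*\ge u$, the bounds in (a) and (b) also hold for $\|\hat v_i-v_i^*\|$.*

*Two heads suffice if the input is padded to at least $K(d+1)$ tokens and its identity block has size $K(d+1)$.*

*Proof sketch.* When $\theta$ lies in the $i$-th eigengap, the Chebyshev recurrence expands the top $i$ directions at rate $1+\Omega(\kappa^{-1/2})$. In the other directions it conserves a positive energy. The gate dissipates this energy whenever a coordinate outside the true support moves. The total dissipation bounds the $\ell_1$ norm of the iterate, which lets us control $E$ through $\rho$. The network runs all shifts on a grid and all dyadic accuracy levels in parallel, then combines them with continuous weights. At very fine levels, a dense spectral estimate supplies the start.

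**Corollary 4.1.1 (No initialization).** *Under Assumptions 1–2, suppose that each of $v_1^*,\dots,v_k^*$ is $\bar r$-sparse and $\rho(E,2ks)\le c\Delta/\bar r$. A Transformer of size polynomial in $d$, $\kappa$ and $\log(1/\varepsilon)$, whose auxiliary input is fixed, achieves*
$$\|\hat\Pi_i-\Pi_i\|\le C\rho(E,2ks)/\Delta+\varepsilon\qquad(i\in[k])$$
*in $O\big(k\sqrt\kappa\log(2\bar r\min\{d,1/\varepsilon\})+k\log\log(8d/\varepsilon)\big)$ layers.*

*Proof.* The coordinate vectors form a list start with $u=\bar r^{-1/2}$. Apply part (b) with $m=ks$. ∎

**Example 4.1 (Gaussian data).** Let the columns of $\sqrt N X$ be independent $\mathcal N(0,A^*)$ vectors. For $N\ge m\log d$, we have $\rho(E,2m)=O(\Lambda\sqrt{m\log d/N})$ with probability at least $1-1/d$ [12, Corollary 1]. A start with constant overlap therefore gives error $O(\kappa\sqrt{ks\log d/N})+\varepsilon$. Without a start and with $k=1$, the corollary asks for $N\gtrsim\kappa^2\bar r^3\log d$. The estimators in [12, 18] need only about $\bar r^2$ samples, so the corollary does not improve the sample complexity of SPCA itself.

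### 4.2 Comparison and Optimality

The table compares Theorem 4.1 with [15, Theorem 4.1] for fixed $u$, $\Lambda\asymp\lambda_1$, and $\bar r$-sparse components. Appendix A.1 derives the middle column and checks that the assumptions of [15] imply ours.

| | Liu, Chen and Wen | Theorem 4.1 |
|---|---|---|
| Top-$r$ separation | required | not required |
| Heads | $\tilde O((d/r)^d\varepsilon^{-2})$ | $O(k\kappa\log\frac1\varepsilon)$, or $2$ with padding |
| Depth, same start | $k\kappa\log^2d\,\log\frac1\varepsilon$ | $k(\sqrt\kappa\log\min\{d,\frac1\varepsilon\}+\log\log\frac d\varepsilon)$ |
| Noise term | at least $3\kappa\rho/\Delta$ | $O(\rho/\Delta)$ |
| Sparsity level in $\rho$ | at least $6\kappa^2\bar r$, where $\kappa\ge k$ | $2k^2\bar r$ |

The noise term cannot be reduced by more than a constant factor.

**Proposition 4.2.** *Let $d\ge s\ge k+1$, $\Lambda\ge k\Delta$, $u\le1/\sqrt2$ and $0\le\rho_0\le\Delta/2$. Every estimator has $\|\hat\Pi_k-\Pi_k\|\ge\rho_0/\Delta$ on some instance satisfying Assumptions 1–4 with $\rho\le\rho_0$.*

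*Proof.* Take $\lambda_i=(k-i+1)\Delta$ for $i\le k$, and let the other eigenvalues be zero. Let $v_i^*=e_i$ for $i<k$ and $v_k^*=\cos\phi\,e_k\pm\sin\phi\,e_{k+1}$, where $\sin2\phi=2\rho_0/\Delta$ and $\phi\in[0,\pi/4]$. The average $A$ of the two population matrices is within $\rho_0$ of each in operator norm. The start $e_1,\dots,e_k$ is valid for both. The two targets are $2\rho_0/\Delta$ apart. ∎

## 5 Conclusion

ReLU Transformers of polynomial size recover sparse principal components with optimal dependence on the restricted noise, at a depth that grows as $\sqrt\kappa$. Like [15, Theorem 4.1], this is an existence result, and we have not optimized its constants. We do not claim that the depth or the noise condition in Corollary 4.1.1 is optimal.

## A Theoretical Appendix

### A.1 Auxiliary Variables and Key Assumptions

**Auxiliary variables.** A run of Algorithm 1 has an overlap parameter $u$, an initial accuracy $\beta_0\le1$, and a target $0<\zeta\le\beta_0$. Set
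$$\omega=\frac1{10\sqrt\kappa},\qquad\alpha=\frac\omega{20},\qquad\beta_t=\max\{\beta_0(1-\omega/10)^{t/2},\zeta\},\qquad\bar\beta_t=\min\{\beta_t,u\},$$
$$\tau_t=\frac{\alpha\omega\bar\beta_t}{100\sqrt s},\qquad T=\Big\lceil\frac1\omega\Big(20\log\frac{\beta_0}\zeta+\log\frac{1600}{u^2}\Big)\Big\rceil.$$
Then $\omega\le1/10$, $\beta_T=\zeta$, and $(1-\omega)^T\le u^2/1600$.

Let $\psi$ be the piecewise linear function with $\psi(4^j)=2^{-j}$ for $0\le j\le\lceil\log_2(7\sqrt d/\tau)\rceil$, constant outside the range of these knots. The map $\operatorname{Gate}_\tau$ multiplies row $R_l$ by $\gamma_l=1-\psi(\|R_l\|^2/\tau^2)\in[0,1)$. Between the knots, $x^{-1/2}\le\psi(x)\le2x^{-1/2}$. Hence, if $\|R_l\|\le7\sqrt d$,
$$(1-\gamma_l)\|R_l\|\le2\tau,\qquad\gamma_l>0\ \Longrightarrow\ (1-\gamma_l)\|R_l\|\ge\tau.\tag{2}$$

Fix a polynomial $\chi$ with
$$(1+2x)^{-1/2}\le\chi(x)\le(1+x)^{-1/2}\qquad(0\le x\le40).\tag{3}$$
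To see that it exists, subtract $1$ from both bounds and divide by $x$. The resulting functions are continuous and strictly ordered on $[0,40]$, so the Weierstrass theorem applies.

**Key assumptions.**

1. **Spectrum:** $\lambda_1\le\Lambda$, and $\lambda_i-\lambda_{i+1}\ge\Delta>0$ for $i\in[k]$.
2. **Sparsity:** $v_1^*,\dots,v_k^*$ are supported in a set $S$ with $|S|\le s\le d$.
3. **Start:** The input contains a block start or a list start with overlap $u$.
4. **Noise:** $\rho=\rho(E,2m)\le\Delta/2$ for an integer $m\ge ks$.

**Justifications.** Put $\kappa_1=\lambda_1/\Delta\ge k$ and $\rho'=\rho(E,2r+\bar r)$. The theorem of [15] assumes $\rho'\le\Delta/2$ and
$$\mu^{(2)}=\sqrt{(1+3\sqrt{\bar r/r})(1-0.45g)}<1,\qquad g=1-\Big(\frac{\lambda_1-\Delta+\rho'}{\lambda_1-\rho'}\Big)^2\le\min\{1,2/\kappa_1\}.$$
This forces $3\sqrt{\bar r/r}<0.45g/0.55$, so $r>3\kappa_1^2\bar r$. Thus Assumption 4 holds with $s=\min\{d,k\bar r\}$ and $m=k^2\bar r$. Their bound $\|A\|\le\Lambda$ gives $\lambda_1\le\Lambda+\rho'\le\Lambda+\lambda_1/2$, so Assumption 1 holds with $2\Lambda$.

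Their contraction factor is at least $\mu^{(2)}\ge\max\{\sqrt{0.55},1-0.9/\kappa_1\}$. Their bound therefore calls for order $\kappa_1\log(1/\varepsilon)$ iterations per component. Their noise term is at least $\sqrt5\delta/(1-\mu^{(2)})$, where $\delta\ge\sqrt2\rho'/\Delta$, and so is at least $3\kappa_1\rho'/\Delta$.

For small $u$, the original TPower theorem [20, Theorem 1] also requires $2\delta+\sqrt{\bar r/r}<gu/2$. That requirement implies (1) with $m=r$, up to the absolute constant.

### A.2 Proof of Theorem 4.1

The proof uses Lemmas A.1–A.4 below. Append a zero coordinate to the data and write $d$ for the new dimension. This leaves $\rho$ unchanged and ensures $\Pi_ke_d=0$.

For Steps 1–3, fix $i\in[k]$ and put $V=V_i^*$ and $P=I-\Pi_i$. Suppose we have a list of $d\times d$ matrices such that
$$\text{all satisfy }\|W\|\le1,\ \|W\|_F^2\le k,\quad\text{and one satisfies }\sigma_i(V^\top W)\ge u.\tag{4}$$
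For $1\le j\le J=\lceil\log_2(10/\varepsilon)\rceil$, let $\zeta=2^{-j}/16$. With $c_0$ from Lemma A.3, call level $j$ *valid* if
$$\rho\le c_0\Delta\min\{\zeta,\ u,\ u^2\sqrt{m/(ks)}\}.\tag{5}$$

**Step 1. An estimate at one level.** Run Algorithm 1 with $\beta_0=1$ for every listed $W$ and every $\theta\in\frac\Delta2\mathbb Z\cap[0,\Lambda]$. Order the runs by decreasing $\theta$. Let $Z_\iota$ be the output of run $\iota$. Using Lemma A.2 with $R=1/\omega$ and tolerance $\xi=\zeta/(4d)$, compute
$$t_\iota=\operatorname{clip}\big(4\operatorname{Tr}\operatorname{Step}_{1/128,1/64}(Z_\iota Z_\iota^\top)-4i+2\big),\qquad Q_\iota=\operatorname{Step}_{1/256,1/128}(Z_\iota Z_\iota^\top),$$
$$\pi_\iota=\operatorname{clip}\Big(\sum_{\iota'\le\iota}t_{\iota'}\Big)-\operatorname{clip}\Big(\sum_{\iota'<\iota}t_{\iota'}\Big),\qquad\tilde\Pi^{(j)}=\sum_\iota\pi_\iota Q_\iota.$$

Suppose the level is valid, and call a run *stable* if $\theta\ge\lambda_{i+1}+\Delta/4$. For a stable run, Lemma A.3 gives $\|Z_\iota\|^2\le1/\omega$ and $\sigma_{i+1}(Z_\iota)\le\|PZ_\iota\|\le\zeta$. If also $t_\iota>0$, then $\sigma_i(Z_\iota)^2>1/128$, since otherwise the trace would be at most $i-1+d\xi<i-1/2$.

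In that case $Q_\iota$ is within $\xi$ of the projector $\Pi'$ onto the top $i$ left singular vectors of $Z_\iota$. The projectors $\Pi'$ and $\Pi_i$ have equal rank, so
$$\|\Pi'-\Pi_i\|=\|P\Pi'\|\le\|PZ_\iota\|/\sigma_i(Z_\iota)\le\sqrt{128}\,\zeta.$$

Some run has $\theta\in[\lambda_{i+1}+\Delta/4,\lambda_i-\Delta/4]$ and $\sigma_i(V^\top W)\ge u$. By Lemma A.4, its trace is at least $i(1-\xi)\ge i-1/4$, so $t_\iota=1$. All earlier runs are stable and all later runs have weight zero. Thus the $\pi_\iota$ are convex weights supported on stable runs with $t_\iota>0$, and
$$\|\tilde\Pi^{(j)}-\Pi_i\|\le12\zeta\le2^{-j}.\tag{6}$$

**Step 2. Shortening the fine levels.** If $2^{-j}\le d^{-2}$, modify Step 1 as follows. For shift $\theta$, use the single starting matrix
$$W_\theta=\operatorname{Step}_{\theta-\Delta/8,\,\theta+\Delta/8}(A),$$
with $R=2\Lambda$ and tolerance $\xi$. Use overlap parameter $1/2$ and $\beta_0=d^2\zeta\le1$.

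At a valid level, (5) also holds for overlap $1/2$, since $\zeta\le1/4$. The entries of $E$ are at most $\rho$ in absolute value, so $\|E\|\le c_0d\zeta\Delta\le\Delta/8$.

We use the Davis–Kahan theorem [6] in the following form. If $P$ projects onto eigenvectors of $A^*$ with eigenvalues at most $x$, and $\Pi'$ onto eigenvectors of $A$ with eigenvalues at least $x+g$, where $g>0$, then $\|P\Pi'\|\le\|E\|/g$. For stable runs this gives
$$\|PW_\theta\|\le8\|E\|/\Delta+\xi\le d\zeta,\qquad\|PW_\theta\|_F\le\beta_0.$$
If also $\theta\le\lambda_i-\Delta/4$, Weyl's inequality gives $\sigma_i(W_\theta)\ge1-\xi$. Hence $\sigma_i(V^\top W_\theta)\ge1-\xi-d\zeta\ge1/2$. Both lemmas apply, and (6) still holds.

These runs have $T=O(\sqrt\kappa\log d)$, and they occur only if $d^2\le2^J$. The other levels have $2^j\le\min\{d^2,2^J\}$. So every run has $T=O(L_0)$.

**Step 3. Adapting to the noise.** Set $\tilde\Pi^{(0)}=0$ and $D_j=\tilde\Pi^{(j)}-\tilde\Pi^{(j-1)}$. These matrices are symmetric on every input. Let $\ell$ be the least power of two with $\ell\ge\max\{2,\log_2d\}$, and output
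$$\hat\Pi_i=\sum_{j=1}^J\operatorname{clip}\Big(2-\operatorname{Tr}\big[(2^jD_j/6)^\ell\big]\Big)D_j.$$
Let $j_*$ be the largest valid level, or $0$ if there is none. All levels $j\le j_*$ are valid. For these, (6) gives $\|D_j\|\le3\cdot2^{-j}$, so the trace is at most $d2^{-\ell}\le1$ and the weight is $1$. For any $j$, a positive weight implies $\|D_j\|\le6\sqrt2\cdot2^{-j}$. Therefore
$$\|\hat\Pi_i-\Pi_i\|\le10\cdot2^{-j_*}.$$
The same calculation bounds the error by $10$ even when (4) fails.

Under (1) with $c\le c_0$, either $j_*=J$ or $\rho>c_0\Delta2^{-j_*}/32$. Hence
$$\|\hat\Pi_i-\Pi_i\|\le\frac{320\rho}{c_0\Delta}+\varepsilon.\tag{7}$$

**Step 4. Using the start.** Assume (1). Apply Steps 1–3 with overlap $u/8$ and accuracy $u\varepsilon/100$. For small enough $c$, the error in (7) is at most
$$\delta:=\frac{320\rho}{c_0\Delta}+\frac{u\varepsilon}{100}\le\frac u{50}.$$
It remains to supply lists satisfying (4) with overlap $u/8$.

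A block start, padded with zero columns, works for every $i$, because $V_i^{*\top}W$ consists of rows of $V_k^{*\top}W$. All $k$ computations run in parallel.

For a list start, proceed in the order $i=1,\dots,k$, with $\hat\Pi_0=\Pi_0=0$. Let $Q=\operatorname{Step}_{1/4,3/4}(\hat\Pi_{i-1})$, with $R=11$ and tolerance $u/(50d)$. By induction and Weyl's inequality, $i-1$ eigenvalues of $\hat\Pi_{i-1}$ lie within $\delta$ of $1$, and the rest lie within $\delta$ of $0$. So
$$\|Q\|\le1,\qquad\|Q\|_F^2\le i,\qquad\|Q-\Pi_{i-1}\|\le2\delta+u/(50d)\le u/4.$$
The matrices $W_l=(Q+w_le_d^\top)/2$ satisfy the norm bounds in (4).

Choose $l$ with $|w_l^\top v_i^*|\ge u$. On the span of $v_1^*,\dots,v_{i-1}^*,e_d$, the map $V^\top(\Pi_{i-1}+w_le_d^\top)$ has matrix
$$\begin{pmatrix}I&V_{i-1}^{*\top}w_l\\0&w_l^\top v_i^*\end{pmatrix}.$$
Its inverse has norm at most $\sqrt{1+2/u^2}\le2/u$. Hence $\sigma_i(V^\top W_l)\ge(u/2-u/4)/2=u/8$. This proves (b).

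If (1) fails, then $\rho>c\Delta u^2$. The unconditional error bound $10$ then proves (a).

**Step 5. Extracting vectors.** Assume (1) and $w_i^\top v_i^*\ge u$. The matrix $\hat P=\hat\Pi_i-\hat\Pi_{i-1}$ is within $2\delta\le u/25$ of $v_i^*v_i^{*\top}$. So $y=\hat Pw_i$ satisfies $\|y\|\le2y^\top v_i^*$, and
$$x:=\hat Py=(y^\top v_i^*)(v_i^*+e),\qquad\|e\|\le4\delta.$$
It follows that $\|x\|\in[u/2,2]$ and $\big\|x/\|x\|-v_i^*\big\|\le8\delta$.

Start from $x/2$ and iterate $x\mapsto(3x-xx^\top x)/2$. The direction is preserved, and the norm follows the scalar iteration in the proof of Lemma A.2. It reaches $[1-\varepsilon/2,1]$ in $O(L_0)$ steps. Finally, multiply the result by $\operatorname{clip}(2-\|x\|^2)$. This changes nothing under (1), and it bounds the output norm by $\sqrt2$ in all cases. Part (c) follows.

**Step 6. Counting the size.** Assign a thread to each combination of shift, level and listed matrix. For a block start, use the rank $i$ in place of the listed matrix. There are at most $K$ threads, each holding $O(1)$ matrices, and the stages of a list start reuse them.

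By Lemma A.1, one iteration of Algorithm 1 takes $O(1)$ layers. Each gate has $O(\log\frac{d\kappa}{u\varepsilon})$ linear pieces. The spectral steps, and the $\log_2\ell$ squarings in Step 3, take $O(L_0)$ layers.

Lemma A.1 clips diagonal entries before using them, which does not affect the argument. The function $\psi$ is constant beyond its last knot. In Steps 3 and 5, clipping nonnegative entries at $2$ does not alter the weights. In Step 1, the diagonal entries lie in $[0,1]$ for stable runs at valid levels, and no other run's score was used. ∎

### A.3 Matrix Operations

**Lemma A.1.** *Suppose $K$ threads each hold $O(1)$ matrices of size $d\times d$. With $2K$ heads and width $O(Kd)$, each operation below takes $O(1)$ layers, simultaneously in all threads:*

- *products, transposes, entrywise ReLU, and affine combinations, also across threads;*
- *the diagonal or trace of a matrix after clipping its entries to a fixed interval $[0,b]$;*
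- *a continuous function with $q$ linear pieces applied to a diagonal matrix, using MLP width $O(Kdq)$.*

*For a fixed sequence of operations on a compact set of inputs, two heads suffice if the identity block has size $Kd$.*

*Proof.* Store each matrix in its own block of rows, padded with zero columns. Store scalars as multiples of $I$.

Since $\sigma(x)-\sigma(-x)=x$, two heads with opposite query and value signs add $M_1M_2^\top M_3$ to an empty block, for any stored $M_1,M_2,M_3$. Choosing some factors to be $I$ gives products and transposes. The choice $(X,X,I)$ gives $A$. An MLP applies ReLU, takes linear combinations, and clears blocks. It produces any constant matrix by multiplying the identity block on the left.

Let $\mathbf J$ be the all-ones matrix. Then $G'=\sigma(G)-\sigma(G-b\mathbf J)$ is the clipped matrix, and $G''=\sigma(G'-b(\mathbf J-I))$ is its diagonal. The diagonal of $\mathbf JG''\mathbf J$, extracted with bound $db$, is $(\operatorname{Tr}G'')I$. A piecewise linear function of a diagonal matrix $G$ is a linear combination of $I$, $G$ and terms $\sigma(G-tI)$.

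For two heads, stack the $K$ corresponding factors and multiply the stack by $[I,\dots,I]$ to get a matrix $G$. Let $\mathbf O$ indicate the off-diagonal blocks. Then $\sigma(G-b\mathbf O)-\sigma(-G-b\mathbf O)$ is the block diagonal part of $G$ whenever $b$ bounds its entries. Such a $b$, possibly very large, exists by continuity and compactness. One product of block diagonal matrices now performs all $K$ products, and multiplication by $[I,\dots,I]^\top$ restores the stack. ∎

**Lemma A.2.** *Let $-R\le a<b\le R$ and $0<\xi\le1/4$. There is a polynomial $\operatorname{Step}_{a,b}:[-R,R]\to[0,1]$ that is at most $\xi$ on $[-R,a]$ and at least $1-\xi$ on $[b,R]$. It can be applied to a symmetric matrix in $O(\log\frac{4R}{b-a}+\log\log\frac1\xi)$ layers.*

*Proof.* Start from $(x-(a+b)/2)/(2R)$ and iterate $f(x)=(3x-x^3)/2$. This map is odd, is increasing on $[-1,1]$, and preserves that interval. On $[0,1/2]$ we have $f(x)\ge11x/8$. On $[1/2,1]$ we have $\frac32(1-f(x))\le(\frac32(1-x))^2$ and $\frac32(1-x)\le3/4$. After the stated number of iterations, apply $x\mapsto(1+x)/2$. ∎

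### A.4 Confinement to the Sparse Subspace

Fix $i\in[k]$, and put $V=V_i^*$ and $P=I-\Pi_i$.

**Lemma A.3.** *There is an absolute constant $c_0\in(0,1/100)$ with the following property. Suppose that (5) holds, that $\lambda_{i+1}+\Delta/4\le\theta\le\Lambda$, and that*
$$\|W\|\le1,\qquad\|PW\|\le\beta_0,\qquad\|PW\|_F^2\le k\beta_0^2.$$
*Then the output of Algorithm 1 satisfies $\|PZ\|\le\zeta$ and $\|Z\|^2\le1/\omega$.*

*Proof.* Write $B=B^*+F$ with $F=E/(2\Lambda)$, and put $\eta=\rho/(2\Lambda)=50\omega^2\rho/\Delta$. The eigenvalues of $B^*$ lie in $[1/2,3/2]$. On the range of $P$ they are at most $1-\omega^2$. The projector $P$ commutes with restriction to $S$ and is the identity off $S$.

**Restricted noise.** Put $\langle x\rangle=2\|x\|+\|x_{S^c}\|_1/\sqrt m$. As in [5], sort the entries of $x$ by magnitude and split them into blocks of size $m$. The Euclidean norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt m\le\langle x\rangle$. Principal submatrices of $F$ of size at most $2m$ have norm at most $\eta$. Therefore
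$$|x^\top Fy|\le\eta\langle x\rangle\langle y\rangle.\tag{8}$$

**Undoing the normalization.** Fix the run, so that all gate values are fixed numbers. For $a_0\in\mathbb R^d$, define
$$a_{t+1}=\Xi_t^{-1}a_t,\quad n_t=\|a_t\|^2,\quad x_t=U_ta_t,\quad q_t=x_t-x_{t-1},\quad G_t=\omega\|x_t\|^2+\|q_t\|^2/\omega,$$
with $x_{-1}=0$. Then $x_{t+1}=U_t'a_t$ and $G_{t+1}=a_t^\top\Gamma_ta_t$. We will show inductively that $\Gamma_t\preceq40I$. By (3), this makes $\Xi_t$ invertible and gives
$$(1+\omega)(n_t+G_{t+1})\le n_{t+1}\le(1+\omega)(n_t+2G_{t+1}).\tag{9}$$
Put $h_t=\operatorname{Gate}_{\tau_t}(R_t)a_t$ and $g_t=R_ta_t-h_t$. For $t\ge0$,
$$x_{t+1}=x_{t-1}+h_t=2B^*x_t-x_{t-1}+z_t,\qquad z_t=2Fx_t-g_t.\tag{10}$$
Treat the initial gate as step $-1$, with $R_{-1}=\alpha W$, $a_{-1}=a_0$ and $\tau_{-1}=\tau_0$. Thus $h_{-1}=x_0$.

For a nonnegative quadratic form $f$ in $a_0$, write $f=a_t^\top Ma_t$ with $M$ symmetric, and set
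$$\operatorname{Tr}_tf=\operatorname{Tr}M,\qquad\nu_t(f)=\|M\|+\operatorname{Tr}M/k.$$
The functional $\nu_t$ is monotone and subadditive. For nonnegative forms $f,f'$, it also satisfies
$$f\le\nu_t(f)n_t,\qquad\nu_t(f+f')\ge\nu_t(f)+\operatorname{Tr}_tf'/k,\qquad\nu_{t+1}(f)\le\frac{\nu_t(f)}{1+\omega},$$
where the last inequality uses (9).

**Dissipation.** With the gate values $\gamma_l$ of step $t$, define a quadratic form and a number by
$$\delta_t=\sum_{l\notin S}\gamma_l(1-\gamma_l)(R_ta_t)_l^2,\qquad\mu_t=\sum_{l\notin S}\frac{\gamma_l}{1-\gamma_l}.$$
Note that $\delta_t=g_{t,S^c}^\top h_{t,S^c}$. Whenever (2) applies, it and Cauchy–Schwarz give
$$\|h_{t,S^c}\|_1^2\le\mu_t\delta_t,\qquad\operatorname{Tr}_t\delta_t\ge\tau_t^2\mu_t,\qquad\nu_t(\|g_{t,S}\|^2)\le8s\tau_t^2.\tag{11}$$
Let $b=1+\omega/4$, and put
$$\bar\delta_t=\sum_{j=-1}^{t-1}b^{t-1-j}\delta_j,\qquad\bar\mu_t=\sum_{j=-1}^{t-1}b^{-(t-1-j)}\mu_j.$$
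The vector $x_t$ is a sum of some of $h_{-1},\dots,h_{t-1}$. Cauchy–Schwarz gives $\|x_{t,S^c}\|_1^2\le\bar\mu_t\bar\delta_t$, and hence
$$\langle x_t\rangle^2\le\Omega_t:=8\|x_t\|^2+2\bar\mu_t\bar\delta_t/m.$$

**The potential.** Define the energy
$$\mathcal E_t=\|Px_t\|^2+\|Px_{t-1}\|^2-2x_t^\top PB^*x_{t-1}.$$
For an eigenvalue $\lambda\in[1/2,1-\omega^2]$, we have $x^2+y^2-2\lambda xy=\lambda(x-y)^2+(1-\lambda)(x^2+y^2)$. Thus
$$\mathcal E_t\ge\tfrac12\|Pq_t\|^2+\omega^2\|Px_t\|^2.\tag{12}$$
Let $\Psi_t=\mathcal E_t+\bar\delta_t/4$ and $\varphi_t=\nu_t(\Psi_t)+\tau_t^2\bar\mu_t/(16k)$. We prove by induction that
$$\|x_t\|^2\le n_t,\qquad G_t\le n_t,\qquad\varphi_t\le10\alpha^2\beta_t^2.\tag{13}$$

At $t=0$, the first two bounds follow from $\|x_0\|\le\alpha\|a_0\|$. Also
$$\|Px_0\|\le\alpha\|PWa_0\|+\|g_{-1,S}\|,\qquad\delta_{-1}\le\alpha^2\|PWa_0\|^2/4.$$
With (11), these give $\varphi_0\le(4+\frac18+\frac1{64})\alpha^2\beta_0^2+16s\tau_0^2\le10\alpha^2\beta_0^2$.

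Now assume (13) through time $t$, and $\Gamma_j\preceq40I$ for $j<t$. Then $\|U_t\|,\|Y_t\|\le1$. The entries of $F$ are at most $\eta\le1$ in absolute value, so the rows of $R_t$ have norm at most $2(3/2+\sqrt d+1)\le7\sqrt d$. Hence (11) holds at time $t$.

**Size of the perturbation.** The form $\|V^\top x_t\|^2$ has rank at most $k$. Together with (12) and (13), this gives $\nu_t(\|x_t\|^2)\le2+10\alpha^2/\omega^2\le3$. By (13), we also have $\nu_t(\bar\delta_t)\le40\alpha^2\beta_t^2$ and $\bar\mu_t\le160k\alpha^2\beta_t^2/\tau_t^2$. Therefore
$$\nu_t(\Omega_t)\le24+3.2\cdot10^5\,\frac{ks}m\,\frac{\beta_t^4}{\bar\beta_t^2}.$$
Since $\min\{\zeta,u\}\le\bar\beta_t$ and $u\beta_t\le\bar\beta_t$, condition (5) yields $\eta^2\nu_t(\Omega_t)\le10^9c_0^2\omega^4\bar\beta_t^2$. We have $s\tau_t^2=\omega^4\bar\beta_t^2/(4\cdot10^6)$, so the choice $c_0=10^{-9}$ ensures
$$\eta^2\nu_t(\Omega_t)\le s\tau_t^2/32.\tag{14}$$

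Let $f_t=\|g_{t,S}\|+4\eta\langle x_t\rangle$. Then
$$f_t^2\le\mathcal F_t:=2\|g_{t,S}\|^2+32\eta^2\Omega_t,\qquad\nu_t(\mathcal F_t)\le17s\tau_t^2.$$
Unit vectors $v$ in the range of $V$ have $\langle v\rangle=2$. So (8) gives
$$\|V^\top z_t\|\le f_t\le\tau_t\sqrt{17sn_t}.\tag{15}$$

**The energy inequality.** By (10), $\mathcal E_{t+1}-\mathcal E_t=z_t^\top Ph_t$. Splitting $g_t$ over $S$ and $S^c$, and using (8) and (11), we get
$$\begin{aligned}\mathcal E_{t+1}-\mathcal E_t&\le-\delta_t+f_t\|Ph_t\|+2\eta\langle x_t\rangle\sqrt{\mu_t\delta_t/m}\\&\le-\delta_t/2+f_t\|Ph_t\|+2\eta^2\mu_t\Omega_t/m.\end{aligned}$$
Since $h_t=q_{t+1}+q_t$, (12) gives $\|Ph_t\|\le2\sqrt{\mathcal E_t+\mathcal E_{t+1}}$. Therefore
$$f_t\|Ph_t\|\le\frac\omega{10}(\mathcal E_t+\mathcal E_{t+1})+\frac{10\mathcal F_t}\omega.$$
Rearrange, divide by $1-\omega/10$, and use $\bar\delta_{t+1}=b\bar\delta_t+\delta_t$. This gives
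$$\Psi_{t+1}+\delta_t/4\le b\Psi_t+11\mathcal F_t/\omega+3\eta^2\mu_t\Omega_t/m.$$
Apply $\nu_t$. By (11), the term $\delta_t/4$ contributes at least $\tau_t^2\mu_t/(4k)$. By (14) and $m\ge ks$, the last term contributes at most $\tau_t^2\mu_t/(8k)$. Thus
$$\nu_t(\Psi_{t+1})+\frac{\tau_t^2\mu_t}{8k}\le b\,\nu_t(\Psi_t)+\frac{187s\tau_t^2}\omega\le b\,\nu_t(\Psi_t)+\omega\alpha^2\beta_t^2.\tag{16}$$
In particular,
$$\mathcal E_{t+1}\le11\alpha^2n_t.\tag{17}$$

**Closing the induction.** For $t\ge1$, differencing (10) gives
$$q_{t+1}=2B^*q_t-q_{t-1}+z_t-z_{t-1}.$$
For $t=0$, we have $q_1=(2B^*-I)q_0+z_0$. By (13) and (15), both $\|q_j\|$ and $\|V^\top z_j\|$ are at most $\sqrt{\omega n_t}$ for $j\le t$. Hence $\|V^\top q_{t+1}\|\le6\sqrt{\omega n_t}$. By (12) and (17), $\|Pq_{t+1}\|^2\le\omega n_t$.

It follows that $\|q_{t+1}\|^2\le37\omega n_t$, $\|x_{t+1}\|^2\le10n_t$, and $G_{t+1}\le38n_t$. So $\Gamma_t\preceq40I$, and (9) holds at time $t$. This gives $G_{t+1}\le n_{t+1}$ and
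$$\|x_{t+1}\|^2\le\|x_t\|^2+2x_{t+1}^\top q_{t+1}\le n_t+G_{t+1}\le n_{t+1}.$$
Finally, $b^2\le1+\omega\le2$, $\tau_{t+1}\le\tau_t$, and $\bar\mu_{t+1}=\bar\mu_t/b+\mu_t$. Dividing (16) by $1+\omega$ gives
$$\varphi_{t+1}\le\varphi_t/b+\omega\alpha^2\beta_t^2\le10\alpha^2\beta_t^2(1-\omega/10)\le10\alpha^2\beta_{t+1}^2,$$
where we used $1/b\le1-\omega/5$. This proves (13).

Now $Za_T=q_T/\omega$, and $a_T$ ranges over all of $\mathbb R^d$. By (12) and (13), $\|PZ\|^2\le20\alpha^2\zeta^2/\omega^2\le\zeta^2$ and $\|Z\|^2\le1/\omega$. ∎

### A.5 Growth of the Leading Directions

**Lemma A.4.** *In the setting of Lemma A.3, suppose also that $\theta\le\lambda_i-\Delta/4$ and $\sigma_i(V^\top W)\ge u$. Then $\sigma_i(Z)\ge1/8$.*

*Proof.* Keep the notation of the preceding proof. There is an $i$-dimensional subspace on which $\|V^\top Wa_0\|\ge u\|a_0\|$. Fix a nonzero $a_0$ in it.

The diagonal matrix $V^\top B^*V$ has entries at least $1+\omega^2$. So $2V^\top B^*V=\Phi+\Phi^{-1}$ for a diagonal matrix $\Phi\succeq(1+\sqrt2\,\omega)I$. Define
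$$y_t^+=V^\top x_t-\Phi^{-1}V^\top x_{t-1},\qquad y_t^-=V^\top x_t-\Phi V^\top x_{t-1}.$$
Then (10) gives $y_{t+1}^\pm=\Phi^{\pm1}y_t^\pm+V^\top z_t$. The inverse relations are
$$V^\top x_t=(\Phi-\Phi^{-1})^{-1}(\Phi y_t^+-\Phi^{-1}y_t^-),\qquad V^\top q_t=(\Phi+I)^{-1}(\Phi y_t^++y_t^-).$$
Since $I-\Phi^{-2}\succeq2\omega I$, they imply
$$\|V^\top x_t\|\le\frac{\|y_t^+\|+\|y_t^-\|}{2\omega},\qquad\frac{\|y_t^+\|-\|y_t^-\|}2\le\|V^\top q_t\|\le\|y_t^+\|+\frac{\|y_t^-\|}2.\tag{18}$$

Put $r_t=\omega^2n_t/\|y_t^+\|^2$ and $o_t=\|y_t^-\|/\|y_t^+\|$. By (2),
$$\|y_0^+\|\ge(\alpha u-2\sqrt s\,\tau_0)\|a_0\|\ge\alpha u\|a_0\|/2.$$
Hence $r_0\le1600/u^2$ and $o_0=1$.

Suppose that $r_t\le1600/u^2$ and $o_t\le1$. By (15),
$$\|V^\top z_t\|\le\frac{\sqrt{17}\,\omega u\sqrt{r_t}}{2000}\|y_t^+\|\le0.1\,\omega\|y_t^+\|.$$
Therefore $\|y_{t+1}^+\|\ge(1+1.3\omega)\|y_t^+\|$. Since $(1+1.3\omega)^{-1}\le1-\omega$,
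$$o_{t+1}\le(1-\omega)o_t+0.1\,\omega\le1.$$
Bound the component along $V$ by (18), and the component along $P$ by (12) and (17). This gives
$$G_{t+1}\le4\|y_{t+1}^+\|^2/\omega+2\mathcal E_{t+1}/\omega\le4\|y_{t+1}^+\|^2/\omega+0.055\,\omega n_t.$$
By (9), $n_{t+1}\le(1+1.2\omega)n_t+9\|y_{t+1}^+\|^2/\omega$. Thus
$$r_{t+1}\le(1-\omega)r_t+9\omega\le1600/u^2,$$
which closes the induction.

Since $(1-\omega)^T\le u^2/1600$, the two recursions give $r_T\le10$ and $o_T\le0.2$. By (18),
$$\|Za_T\|\ge\|V^\top q_T\|/\omega\ge0.4\,\|y_T^+\|/\omega\ge\frac{0.4}{\sqrt{10}}\|a_T\|\ge\|a_T\|/8.$$
The map $a_0\mapsto a_T$ is linear and invertible, so this bound holds on an $i$-dimensional subspace. ∎
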